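# Minimax Rates for Bounded U-Statistic Kernels under Left Truncation and a First Projection Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ limit theorems for U-statistics from left truncated and right censored data have been stated under weighted moment conditions on the first projection of the kernel alone. We determine how much such a condition can deliver. We take bounded kernels, a finite age range, and a hazard bounded away from zero and infinity. Truncation and censoring are independent of the lifetime, complete follow-up has positive probability, and the entry distribution $H$ is known up to constant factors. Our condition is a uniform bound on the weighted second moment of the centred first projection, or equivalently on the information bound. For the least favourable kernel of any degree $m\ge2$, root-$n$ estimation is possible if and only if $\liminf_{t\downarrow0}H(t)/t^3>0$. For $m=2$ we find the worst-kernel minimax rate for every continuous $H$ that is positive at positive ages. It is always $o(n^{-1/3})$, and the exponent $1/3$ is sharp. For $m\ge3$ the rate can be arbitrarily slow. For $H(t)=t^\alpha$ we find it in every degree $m\ge2$.

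## 1. Introduction

A lifetime $X$ is right censored when follow-up ends at an earlier time $C$. It is left truncated when a unit is recorded only if it is still at risk at an entry age $L$. The power transformer data of Hong et al. (2009) have both features, since units that failed before record keeping began left no trace. If few units enter young, such data say little about early failures.

Sudheesh et al. (2021) proposed weighted U-statistics for estimating $\theta=E\,h(X_1,\ldots,X_m)$ from these data. Their Theorem 2.2 asserts asymptotic normality at rate $\sqrt n$. Apart from integrability of $h$, its conditions C1–C3 involve only the first projection $h_1$. Such conditions are attractive, because $h_1$ determines the information bound. We ask what accuracy they guarantee when any estimator is allowed.

Other limit theorems assume more. Write $F$ and $H$ for the distributions of $X$ and $L$. Woodroofe (1985) and Stute and Wang (2008) treat linear functionals under $\int dF/H<\infty$, and the recent work of Xiong (2026) assumes $\int dF/H^2<\infty$. Right censored U-statistics were studied by Bose and Sen (2002), Datta et al. (2010) and Fernández and Rivera (2020). The last authors impose a weighted second moment on the whole kernel, and note that one Cauchy–Schwarz inequality separates it from a first projection condition.

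Slow rates for linear functionals with large inverse weights are discussed by Khan and Tamer (2010), Mou et al. (2023) and Dorn (2025). There the obstacle is an infinite information bound. The closest work to ours in spirit is Ritov and Bickel (1990), who showed that a finite bound can be unattainable for the integral of a squared density and in the partly linear model. Our functionals are means of bounded kernels, for which complete data always give the rate $n^{-1/2}$.

We work with bounded kernels and hazards on a finite age range, with $H$ known up to constant factors (conditions A1–A3 below). In this model, the guarantee that a bounded information bound gives for all entry distributions is

$$
n^{-1/2}\ \text{ for } m=1,\qquad n^{-1/3}\ \text{ for } m=2,\qquad \text{no rate for } m\ge3 .
$$

The middle guarantee holds even though $F$ itself may be estimable only at an arbitrarily slow rate. It is attained by damping the large eigenvalues of the weighted kernel. We also show that, for $m\ge2$, the root-$n$ rate survives exactly when $H(t)$ is at least of order $t^3$ near zero. This is far weaker than $\int dF/H<\infty$, which already fails for $H(t)=t$.

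Section 2 gives the model, the estimator and the rates. Section 3 constructs the kernels behind the lower bounds and treats polynomial entry distributions. Section 4 concludes with open problems. Proofs are in the Appendix.

## 2. Proposed estimator and minimax rates

The lifetime $X$ is stopped at the end of the age range, which we take to be $1$. It has hazard $\lambda$ on $[0,1)$, cumulative hazard $\Lambda$, and $S=e^{-\Lambda}$. Its law $F$ has density $\lambda S$ on $[0,1)$ and mass $S(1)$ at $1$. Put $T=\min(X,C)$ and $\delta=I(X\le C)$. We observe $n$ independent copies of $(L,T,\delta)$, drawn conditionally on $L<T$. For a symmetric Borel kernel $h$, let

$$
\theta=E\,h(X_1,\ldots,X_m),\qquad h_1(x)=E\,h(x,X_2,\ldots,X_m).
$$

Integrals with no indicated measure are Lebesgue integrals over $(0,1)$.

Fix $\kappa\in(0,1]$ and a continuous nondecreasing $H$ on $[0,1]$, positive on $(0,1]$, with $H(1)=1$. Write $K(t)=P(L<t\le C)$. We assume the following.

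- **A1:** $(L,C)$ is independent of $X$, and $\kappa H(t)\le K(t)\le P(L<t)\le H(t)/\kappa$ for $0<t\le1$.
- **A2:** $|h|\le1$ and $1/2\le\lambda\le2$.
- **A3:** $\sigma^2(F):=\int (h_1-\theta)^2/H\le1$.

For example, A1 holds if $X,L,C$ are independent, $L$ has distribution function $H$, and $P(C\ge1)\ge\kappa$.

Condition A3 is a centred, uniform version of C2 of Sudheesh et al. (2021). We check in the Appendix that $\sigma^2(F)$ is the information bound up to constant factors. When $\int1/H=\infty$, A3 is a real restriction: it requires $h_1$ to be close to $\theta$ at early ages.

Let $R_n(h)$ be the infimum of all $x>0$ for which some estimator satisfies

$$
P(|\widehat\theta-\theta|>x)\le1/4
$$

for every $F$ and every law of $(L,C)$ obeying A1–A3. The estimator may depend on $h$ and $H$. Let $R_{n,m}$ be the supremum of $R_n(h)$ over kernels of degree $m$ with $|h|\le1$. All our lower bounds remain valid when the law of $(L,C)$ is fixed and known. The symbols $\lesssim$ and $\asymp$ refer to large $n$, with constants and thresholds depending only on $m,\kappa,H$.

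In degree one the product-limit estimator gives $R_{n,1}\lesssim n^{-1/2}$ (see the Appendix). For higher degrees, define

$$
A(\varepsilon)=\int\frac{\varepsilon}{H+\varepsilon},\qquad D(\varepsilon)=\int\frac{\varepsilon^2H}{(H+\varepsilon)^2},
$$

$$
\Delta_n=\min_{\varepsilon>0}\max\Big\{n^{-1/2},\ \sqrt{D(\varepsilon)},\ \frac{A(\varepsilon)}{n\varepsilon}\Big\}.
$$

The function $D$ increases continuously from zero, and $A(\varepsilon)/\varepsilon$ decreases. Hence, for large $n$, there is a unique $\varepsilon_n$ with

$$
\Delta_n=\sqrt{D(\varepsilon_n)}=\max\Big\{n^{-1/2},\frac{A(\varepsilon_n)}{n\varepsilon_n}\Big\}. \tag{1}
$$

Each of $\Delta_n$, $\varepsilon_n$ and $A(\varepsilon_n)$ tends to zero.

We now define the estimator for $m=2$. Split the sample into halves. In each half, let $N(t)$ count the observed failures up to $t<1$, and let $Y(t)=\sum_iI(L_i<t\le T_i)$. Let $\widehat F_1,\widehat F_2$ be the product-limit distributions with hazard increments $dN/(Y+n\varepsilon_n)$, the remaining mass being placed at $1$. Stute and Wang (2008) use a similar enlargement of the risk set, by one unit.

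Let $\mu$ be Lebesgue measure on $[0,1)$ plus a unit mass at $1$. Put

$$
W=H+\frac{D(\varepsilon_n)}{A(\varepsilon_n)},\qquad \langle\phi,\psi\rangle=\int\frac{\phi\psi}{W}\,d\mu ,
$$

and extend the inner product bilinearly to complex functions. For a bounded symmetric kernel $g$ and finite signed measures $P,P'$, write

$$
gP=\int g(\cdot,y)\,dP(y),\qquad g(P,P')=\int gP\,dP',\qquad \mathcal T_g\phi=\int \frac{g(\cdot,y)\phi(y)}{W(y)}\,d\mu(y).
$$

With $\eta=\Delta_n$ and $\mathrm i=\sqrt{-1}$, define

$$
Q_g(P,P')=g(P,P')-\mathrm i\eta\,\big\langle gP,(I+\mathrm i\eta\mathcal T_g)^{-1}gP'\big\rangle. \tag{2}
$$

This replaces each eigenvalue $x$ of $\mathcal T_g$ by $x/(1+\mathrm i\eta x)$. The imaginary shift is a familiar regularisation of self-adjoint equations. Here it suppresses the large eigenvalues, which carry much noise but, under A3, little signal. Our estimator is

$$
\widehat\theta=\text{the smallest minimiser over }x\in[-1,1]\text{ of }\ |Q_{h-x}(\widehat F_1,\widehat F_2)|. \tag{3}
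$$

**Theorem 2.1.** *In the model A1–A3, $R_{n,2}\asymp\Delta_n$. The estimator (3) attains the upper bound.*

Higher degrees bring in a second scale. Let $\rho_n$ solve $n\rho_nH(\rho_n)=1$, and put

$$
r(s)=(\rho_n-s)_++\Big(\int_{s\vee\rho_n}^1\frac{dt}{nH(t)}\Big)^{1/2},\qquad \tau_n=2\int_0^1 s\,r(s)\,ds .
$$

**Theorem 2.2.** *In the model A1–A3, for every $m\ge3$,*

$$
\Delta_n+\rho_n^3\lesssim R_{n,m}\lesssim\Delta_n+\tau_n .
$$

**Corollary 2.1.** *In the model A1–A3 the following hold.*

1. *For each $m\ge2$, $R_{n,m}=O(n^{-1/2})$ if and only if $\liminf_{t\downarrow0}H(t)/t^3>0$.*
2. *For every $H$, $R_{n,2}=o(n^{-1/3})$.*
3. *For each $m\ge3$ and each positive sequence $s_n\to0$, there is an $H$ with $R_{n,m}/s_n\to\infty$.*

## 3. Least favourable kernels

In this section we fix any law of $(L,C)$ satisfying A1, and put $K_0(t)=P(L<\min(t,C))$. Let $F_0$ be the law with hazard $1$, so that its density on $[0,1)$ is $f_0(t)=e^{-t}$.

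### 3.1. Kernels of degree two

Let $a,b$ be Borel functions with values in $[0,1]$ that vanish outside an interval $\mathcal I\subset[0,1)$. Put

$$
A=\int a,\qquad B=\int ab,\qquad D=\int a^2H,\qquad J=\int b^2/H,
$$

and suppose $B>0$ and $J<\infty$. Let $k\ge1$ be a power of two. Let $\Xi_0$ be a $k\times k$ Hadamard matrix, that is, a $\pm1$ matrix with orthogonal rows, and put

$$
\Xi=\begin{pmatrix}0&\Xi_0\\ \Xi_0^\top&0\end{pmatrix},\qquad\text{so that }\ \Xi^2=kI .
$$

Lyapunov's theorem states that a finite nonatomic vector measure has convex range. We can therefore divide $\mathcal I$ into $8k$ sets, each carrying the fraction $1/(8k)$ of the integral over $\mathcal I$ of each of

$$
a,\quad ab,\quad f_0,\quad bf_0,\quad b^2/H,\quad aK_0,\quad a^2K_0/f_0 . \tag{4}
$$

Index the sets by $(j,o,o')\in\{1,\ldots,2k\}\times\{\pm1\}^2$. On the set $(j,o,o')$ put $\psi_j=o$ and $\ell=o'$. Elsewhere these functions are zero. Let $\chi=1$ on $[0,1)$ and $\chi(1)=1-e$. Define

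$$
4h(s,t)=\Big\{b(s)+b(t)-\frac BA\Big\}\sum_{i,j}\Xi_{ij}\psi_i(s)\psi_j(t)+\ell(s)\chi(t)+\chi(s)\ell(t). \tag{5}
$$

At most one term of the sum is nonzero, so $|h|\le1$.

**Theorem 3.1.** *If $k\ge\max(A^2J,\,n^2D^2)$, the kernel (5) has $R_n(h)\ge c_\kappa AB/\sqrt k$, where $c_\kappa>0$ depends only on $\kappa$.*

For polynomial $H$, neither the kernel nor the lifetime distribution needs to change with $n$.

**Theorem 3.2.** *Let $H(t)=t^\alpha$ with $\alpha>3$. There is one kernel of degree two, with $|h|\le1$, such that $R_n(h)\gtrsim n^{-(\alpha+1)/(3\alpha-1)}$. For this kernel, any estimators $\widehat\theta_n$ and any positive $s_n\to0$, there is a fixed $F$ satisfying A2 and A3 with*

$$
\limsup_n P\big(|\widehat\theta_n-\theta|>s_n\,n^{-(\alpha+1)/(3\alpha-1)}\big)\ge1/3 .
$$

**Remark 3.1.** Theorem 3.2 also holds with A3 replaced by the uncentred condition $\int h_1^2/H\le1$, and when $n$ includes the truncated units. Take the case of no censoring. Then C1–C3 of Sudheesh et al. (2021) are satisfied, with C2 read with the observation probability $K$ in place of its estimate. So those conditions cannot ensure root-$n$ convergence for any estimator.

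### 3.2. A kernel of degree three

For $l\ge1$ let $\mathcal I_l=[2^{-l},2^{1-l})$ and $p_l=F_0(\mathcal I_l)$. Cut $\mathcal I_l$ into two intervals of equal $F_0$-probability. Let $q_l$ be $1$ on the first, $-1$ on the second, and zero elsewhere. Define

$$
h(x,y,z)=\frac15\sum_{l\ge1}\Big[cp_l\{q_l(x)q_l(y)+q_l(x)q_l(z)+q_l(y)q_l(z)\}-2q_l(x)q_l(y)q_l(z)\Big]. \tag{6}
$$

**Theorem 3.3.** *There are $c,c'>0$, depending only on $\kappa$, such that the kernel (6) has $|h|\le1$ and $R_n(h)\ge c'\rho_n^3$ for every $H$. For any estimators $\widehat\theta_n$, there is a fixed $F$ satisfying A2, with $h_1\equiv\theta$, such that*

$$
\limsup_nP(|\widehat\theta_n-\theta|>c'\rho_n^3)\ge1/3 .
$$

Thus in degree three even an information bound of zero guarantees no rate.

### 3.3. Polynomial entry distributions

Weibull and gamma entry ages with shape $\alpha$ have distribution functions of order $t^\alpha$ on $[0,1]$. For these the bounds of Theorem 2.2 agree.

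**Corollary 3.1.** *In the model A1–A3 with $H(t)=t^\alpha$, the order of $R_{n,m}$ is given by the following table, where $\alpha_0=(7+\sqrt{33})/2\approx6.37$.*

| | $0<\alpha\le3$ | $3<\alpha\le\alpha_0$ | $\alpha>\alpha_0$ |
|---|---|---|---|
| $m=2$ | $n^{-1/2}$ | $n^{-(\alpha+1)/(3\alpha-1)}$ | $n^{-(\alpha+1)/(3\alpha-1)}$ |
| $m\ge3$ | $n^{-1/2}$ | $n^{-(\alpha+1)/(3\alpha-1)}$ | $n^{-3/(\alpha+1)}$ |

Letting $\alpha\to\infty$ shows that the exponent $1/3$ in Corollary 2.1 cannot be raised.

## 4. Conclusion

Under A1 and A2, the first projection condition A3 secures the root-$n$ rate for all kernels of degree $m\ge2$ exactly when $H(t)\gtrsim t^3$. Beyond this threshold it still secures a cube-root rate in degree two. In higher degrees it secures no rate that is valid for all $H$.

These are worst-kernel statements, and a particular kernel may allow a faster rate. For $m\ge3$ we have not shown that the bounds of Theorem 2.2 agree for every $H$. We have also not treated data-driven tuning, unbounded kernels, or censoring so heavy that $K$ vanishes at the right end of the age range.

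## Appendix

### Preliminaries

Write $P(\phi)=\int\phi\,dP$. In the upper bound proofs, $\varepsilon=\varepsilon_n$, $A=A(\varepsilon)$, $D=D(\varepsilon)=\Delta_n^2$, and

$$
a=\frac{\varepsilon}{H+\varepsilon},\qquad v=\frac{H}{n(H+\varepsilon)^2}.
$$

Since $aH\le\varepsilon\le1$, we have $D\le\varepsilon A$ and $A\ge\varepsilon/2$. Consequently $W\le H+\varepsilon$ and $1/W\le aA/D$. Also $\int v=D/(n\varepsilon^2)$. With (1), these facts give

$$
n\varepsilon\ge1,\quad \int a^2W\le2D,\quad \int\frac{d\mu}W\le\frac{3A^2}D,\quad v\le\frac1{nW},\quad \frac{A^2}{D}\int v\le n\Delta_n^2. \tag{7}
$$

*Counting processes.* In a subsample of size comparable to $n$, the process $M=N-\int_0^\cdot Y\lambda$ is a martingale with predictable variation $\int_0^\cdot Y\lambda$ (Andersen et al., 1993, Chapter III). The inclusion probability $p=P(L<T)$ is at least $\kappa e^{-2}$. The variable $Y(t)$ is binomial with success probability $y(t)=K(t)S(t)/p\asymp H(t)$.

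A binomial variable satisfies $E(Y+1)^{-1}\le1/EY$ and $E(Y+1)^{-2}\le2/(EY)^2$. Use these where $H>\varepsilon$, and use $Y+n\varepsilon\ge n\varepsilon$ elsewhere. This gives

$$
E\Big(\frac{n\varepsilon}{Y+n\varepsilon}\Big)^2\lesssim a^2,\qquad E\frac{Y}{(Y+n\varepsilon)^2}\lesssim v. \tag{8}
$$

For the Nelson–Aalen estimator, $d(\widehat\Lambda-\Lambda)=I(Y>0)\,dM/Y-I(Y=0)\,d\Lambda$. Both $E\{I(Y>0)/Y\}$ and $P(Y=0)$ are $\lesssim1/(nH)$. The martingale isometry and Cauchy–Schwarz give, for bounded $\phi$,

$$
E\Big(\int\phi\,d(\widehat\Lambda-\Lambda)\Big)^2\lesssim\int\frac{\phi^2}{nH}. \tag{9}
$$

The bound persists if the integrand on the left is multiplied by a predictable process bounded by one.

*A product-limit identity.* The following is a form of the Duhamel equation; compare Akritas (2000). Put $\Phi(t)=\int_0^t\phi\lambda S$ and $\mathcal U\phi=\phi+\Phi/S$. Let $\Lambda'$ be another cumulative hazard on $[0,1)$, either absolutely continuous or a step function, with survival function $S'$ and law $F'$. The ratio $V=S'/S$ satisfies $dV=-(S'_-/S)\,d(\Lambda'-\Lambda)$, and

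$$
F'(\phi)=\int S'_-\phi\,d(\Lambda'-\Lambda)+\int V\,d\Phi+V(1)S(1)\phi(1).
$$

Integration by parts gives

$$
F'(\phi)=V(1)F(\phi)+\int S'_-\,\mathcal U\phi\;d(\Lambda'-\Lambda). \tag{10}
$$

Since $(\Phi/S)'=\lambda\,\mathcal U\phi$, we also have $\phi(t)=\mathcal U\phi(t)-\int_0^t\mathcal U\phi\,d\Lambda$. For any positive nondecreasing $w$, Cauchy–Schwarz gives $(\int_0^t|\phi|)^2\le w(t)\int\phi^2/w$. Hence, with absolute constants,

$$
\int(\mathcal U\phi)^2/w\asymp\int\phi^2/w. \tag{11}
$$

Applying (9)–(11) to $\phi=h-\theta$ proves $R_{n,1}\lesssim n^{-1/2}$.

By (10), the derivative of $\theta$ with respect to $\lambda$ in the direction $u$ is $\int\gamma_\lambda u$, where

$$
\gamma_\lambda=mS\,\mathcal U(h_1-\theta),\qquad \int\gamma_\lambda^2/H\asymp\sigma^2(F). \tag{12}
$$

The information in this direction is $\int u^2y/\lambda$. So the information bound $\int\gamma_\lambda^2\lambda/y$ is of order $\sigma^2(F)$.

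*The damped form.* We need (2) for a general Hilbert norm $\|\cdot\|$ equivalent to the $L^2$ norm of a finite measure. Define the measure $P_w$ by $P_w(\phi)=\langle\phi,w\rangle$, and put $\mathcal T_gw=gP_w$. This operator is self-adjoint, and for the norm of Section 2 it is the operator defined there. Let

$$
\|P\|_*=\sup\{|P(\phi)|:\phi\text{ bounded Borel},\ \|\phi\|\le1\}.
$$

**Lemma A.1.** *Let $\eta\ge n^{-1/2}$, and let $P$ be a fixed finite signed measure with $\|gP\|\lesssim1$. Let $(c_1,Z_1)$ and $(c_2,Z_2)$ be independent copies of $(c,Z)$, where $|c|\lesssim1$ and $Z$ is a random finite signed measure. Suppose $Z=b+\zeta=b'+\zeta'$, where*

$$
E\|b\|_*^2+E\|b'\|_*^2\lesssim\eta^2,\qquad E\|g\zeta\|^2\lesssim n\eta^2,\qquad E\,\zeta'(\phi)^2\lesssim\|\phi\|^2/n
$$

*for all bounded Borel $\phi$. Then $E\,Z(\phi)^2\lesssim\eta^2\|\phi\|^2$, and*

$$
E\big|Q_g(c_1P+Z_1,\,c_2P+Z_2)-c_1c_2\,g(P,P)\big|^2\lesssim\eta^2 .
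$$

**Proof.** The first claim follows from $Z=b'+\zeta'$.

Put $\mathcal R=(I+\mathrm i\eta\mathcal T_g)^{-1}$. The spectral theorem gives $\|\mathcal R\|\le1$ and $\|\mathcal T_g\mathcal R\|\le1/\eta$. For a finite signed measure $G$, the function $\Psi_G=gG-\mathrm i\eta\mathcal T_g\mathcal RgG$ is bounded and defined everywhere. It equals $\mathcal RgG$ as an element of the Hilbert space, and

$$
Q_g(G,G')=G'(\Psi_G)=G(\Psi_{G'}).
$$

If $\|G\|_*<\infty$, then $G=P_w$ with $\|w\|=\|G\|_*$. Therefore

$$
\|\Psi_G\|\le\min\{\|gG\|,\ \|G\|_*/\eta\}.
$$

Now expand $Q_g$ bilinearly. By (2), $|Q_g(P,P)-g(P,P)|\le\eta\|gP\|^2\lesssim\eta$. The cross terms $Z_i(\Psi_P)$ have second moments $\lesssim\eta^2$. Finally,

$$
Q_g(Z_1,Z_2)=Z_2(\Psi_{b_1'})+\zeta_1'(\Psi_{Z_2}).
$$

By independence, the first term has second moment $\lesssim E\|b'\|_*^2\lesssim\eta^2$. The second has second moment

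$$
\lesssim n^{-1}\big(E\|b\|_*^2/\eta^2+E\|g\zeta\|^2\big)\lesssim\eta^2. \qquad\square
$$

*Testing.* We use the following standard bound. Suppose the values of $\theta$ under two priors are separated by at least $3x$, and the two mixture laws of the data are within $1/3$ in total variation. Then, for every estimator, $P(|\widehat\theta-\theta|>x)$ has average at least $1/3$ under the equal mixture of the priors.

Our priors are supported on densities $f_0+u$ with $|u|\le1/10$ and $\int u=0$. Their survival functions are within $1/20$ of $e^{-t}$, so their hazards satisfy A2. Their mass at $1$ is $e^{-1}$.

### Proof of Theorem 2.1

*Upper bound.* Put $g=h-\theta$. Then $g(F,F)=0$, and $\|gF\|^2\le5$ by A3. By (10), each half sample gives $\widehat F=cF+Z$ with $c=\widehat S(1)/S(1)\le e^2$ and $Z=b+\zeta$, where

$$
b(\phi)=-\int\widehat S_-\,\mathcal U\phi\,\frac{n\varepsilon}{Y+n\varepsilon}\,d\Lambda,\qquad
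\zeta(\phi)=\int\widehat S_-\,\mathcal U\phi\,\frac{dM}{Y+n\varepsilon}.
$$

Cauchy–Schwarz, (7), (8) and (11) give $E\|b\|_*^2\lesssim\int a^2W\lesssim\eta^2$. The martingale isometry gives

$$
E\,\zeta(\phi)^2\lesssim\int(\mathcal U\phi)^2v\lesssim\|\phi\|^2/n .
$$

The functions $\mathcal U\{g(s,\cdot)\}$ are uniformly bounded, so (7) also gives $E\|g\zeta\|^2\lesssim\|1\|^2\int v\lesssim n\eta^2$. Lemma A.1, with the two decompositions equal, yields

$$
E|Q_g(\widehat F_1,\widehat F_2)|^2\lesssim\eta^2. \tag{13}
$$

Next we vary the centring. For real $s$ we have $\mathcal T_{g+s}=\mathcal T_g+s\langle1,\cdot\rangle1$, and hence

$$
(I+\mathrm i\eta\mathcal T_{g+s})^{-1}=\mathcal R-\frac{\mathrm i\eta s\,\langle\mathcal R1,\cdot\rangle\,\mathcal R1}{1+\mathrm i\eta s\langle1,\mathcal R1\rangle}.
$$

The denominator is nonzero because $I+\mathrm i\eta\mathcal T_{g+s}$ is invertible. For probability measures $P,P'$, substitute this and $(g+s)P=gP+s$ into (2). We obtain

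$$
Q_{g+s}(P,P')=Q_g(P,P')+\frac{s\,B_g(P)B_g(P')}{1+\mathrm i\eta s\langle1,\mathcal R1\rangle},\qquad B_g(P)=1-\mathrm i\eta\langle\mathcal R1,gP\rangle. \tag{14}
$$

Now $\langle\mathcal R1,g\widehat F\rangle=c\langle\mathcal R1,gF\rangle+Z(\mathcal T_g\mathcal R1)$, and $\|\mathcal T_g\mathcal R1\|\le\|1\|/\eta$. By Lemma A.1 and (7),

$$
E|B_g(\widehat F)-1|^2\lesssim\eta^2\|1\|^2\le3A^2\to0. \tag{15}
$$

Put $s=\theta-\widehat\theta$ and $Q=Q_g(\widehat F_1,\widehat F_2)$. By (3), $|Q_{g+s}(\widehat F_1,\widehat F_2)|\le|Q|$. Thus (14) implies

$$
|s|\,|B_g(\widehat F_1)B_g(\widehat F_2)|\le2|Q|\,\big(1+\eta|s|\,\|1\|^2\big).
$$

For large $n$, (13) and (15) show that, with probability at least $3/4$, both $|Q|\lesssim\eta$ and $|B_g(\widehat F_1)B_g(\widehat F_2)|\ge1/2$. On this event $2|Q|\eta\|1\|^2\lesssim A^2$, so this quantity is eventually below $1/4$. Hence $|s|\le8|Q|\lesssim\Delta_n$.

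*Lower bound when $\Delta_n>n^{-1/2}$.* By (1), $\sqrt D=A/(n\varepsilon)$ and $nD>1$. Apply Theorem 3.1, proved independently below, on $[0,1)$ with $a=\varepsilon/(H+\varepsilon)$ and $b=1-a$. Then $B=D/\varepsilon$, $J=D/\varepsilon^2$ and $A^2J=n^2D^2$. Choose $k\in[n^2D^2,2n^2D^2]$. This gives $AB/\sqrt k\asymp A/(n\varepsilon)=\Delta_n$.

*The lower bound $n^{-1/2}$.* Let $\chi_1=1$ on $[0,1)$ and $\chi_1(1)=1-e/2$. With $q_1$ from Section 3.2 and $c_H=\sqrt{H(1/2)}/2$, take

$$
h(s,t)=c_H\{q_1(s)\chi_1(t)+\chi_1(s)q_1(t)\},\qquad f=f_0(1+xq_1),\quad |x|\le1/10 .
$$

Then $F(\chi_1)=1/2$, $\theta=c_Hp_1x$, and $h_1-\theta=c_Hq_1/2$ on $[0,1)$. So A3 holds. The likelihood ratio of one observation relative to $x=0$ is uniformly $1+O(|x|)$. Testing $x=0$ against a small multiple of $n^{-1/2}$ gives $R_n(h)\gtrsim n^{-1/2}$. $\square$

### Proof of Theorem 2.2

Symmetrising a kernel of degree $m'<m$ over $m$ arguments preserves $\theta$ and multiplies $h_1-\theta$ by $m'/m$. So the lower bound follows from Theorems 2.1 and 3.3.

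For the upper bound we correct a pilot estimator to second order on independent subsamples, as in Bickel and Ritov (1988) and Robins et al. (2008). The quadratic term is damped in a norm adapted to the third derivative. Split the sample into three parts, the last two of equal size. Write $\rho=\rho_n$, $\tau=\tau_n$ and $\eta=\Delta_n+\tau$. All functions and measures now live on $[0,1)$.

*Step 1: derivatives.* In the integral defining $\theta$, insert

$$
dF(x)=\lambda(x)^{I(x<1)}\exp\Big(-\int_0^x\lambda\Big)\,d\mu(x)
$$

and expand the exponential. This gives $\theta(\lambda)=\sum_j(j!)^{-1}\int k_j\,\lambda^{\otimes j}$. The symmetric Borel kernels $k_j$ depend only on $h$, and $|k_j|\le2^mj^mm^j\le c_m^{\,j}$ for $j\ge1$. In particular, $\theta''(\lambda')$ has a uniformly bounded kernel when $0\le\lambda'\le2$.

Let $\pi$ be the probability measure on the disjoint union of the cubes $[0,1)^j$, $j\ge0$, that is proportional to $(2c_m)^j/j!$ times Lebesgue measure on the $j$th cube. For $z$ in that cube, put $k(s_1,s_2,s_3;z)=k_{j+3}(s_1,s_2,s_3,z)/c_m^{\,j+3}$. Then $|k|\le1$, and for $0\le\lambda'\le2$,

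$$
|\theta'''(\lambda')[u_1,u_2,u_3]|\lesssim\int\Big|\iiint k(s_1,s_2,s_3;z)\prod_{i=1}^3u_i(s_i)\,ds_i\Big|\,\pi(dz). \tag{16}
$$

*Step 2: the norm.* Put $\omega(s)=\int_0^1r(s\vee t)\,dt$, so that $\int\omega=\tau$. For a finite signed measure $P$, define

$$
\Gamma P(s_1,s_2,z)=\Big\{\frac{\tau}{r(s_1\vee s_2)}\Big\}^{1/2}\int_{t>s_1\vee s_2}k(s_1,s_2,t;z)\,P(dt).
$$

Let $|\cdot|_2$ and $(\cdot,\cdot)_2$ denote the norm and inner product of $L^2(ds_1\,ds_2\,d\pi)$. Since $r(s)\ge\{(1-s\vee\rho)/n\}^{1/2}$, the map $\Gamma$ is bounded from the total variation norm to $|\cdot|_2$. We identify a density with its measure. Set

$$
\bar W=W+\tau\omega,\qquad \|u\|_*^2=\int\bar Wu^2+|\Gamma u|_2^2 .
$$

For fixed $n$ this norm is equivalent to the $L^2$ norm. Let $\|\cdot\|$ be its dual under the pairing $\int\phi u$. Then $\|\phi\|^2\le\int\phi^2/\bar W$, and the notation agrees with Lemma A.1.

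Let $\bar a=1$ on $[0,\rho]$, and $\bar a=(\varepsilon+\tau\omega)/(H+\varepsilon+\tau\omega)$ elsewhere. Considering $H>\varepsilon$ and $H\le\varepsilon$ separately gives $\bar W\lesssim H+\tau\omega+a^2D/A$. Also $H\bar a^2\lesssim HI_{[0,\rho]}+Ha^2+\tau\omega$. Therefore

$$
\int\bar W\bar a^2\lesssim n^{-1}+D+\tau^2\lesssim\eta^2. \tag{17}
$$

*Step 3: the pilot.* Let $\widehat\Lambda^0$ be a Nelson–Aalen measure restricted to $(\rho,1)$. If $|\phi|\le1$ and $\phi$ vanishes on $[0,s]$, then (9) gives $E\{(\widehat\Lambda^0-\Lambda)(\phi)\}^2\lesssim r(s)^2$. Hence, for every fixed function $w$ with $|w|\le1$,

$$
E\big|\Gamma\{w(\widehat\Lambda^0-\Lambda)\}\big|_2^2\lesssim\tau^2. \tag{18}
$$

Using the first subsample, choose among the hazards satisfying A2 and A3 a hazard $\widetilde\lambda$ that minimises

$$
|\Gamma(\widetilde\Lambda-\widehat\Lambda^0)|_2+|\Gamma\{\bar a(\widetilde\Lambda-\widehat\Lambda^0)\}|_2
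$$

to within $\tau$. A countable $L^1$-dense subset of these hazards provides a measurable choice. Put $\beta=\lambda-\widetilde\lambda$, so that $|\beta|\le2$. By (18), with probability at least $7/8$,

$$
|\Gamma\beta|_2+|\Gamma(\bar a\beta)|_2\lesssim\tau. \tag{19}
$$

From now on we condition on a first subsample satisfying (19).

*Step 4: the quadratic approximation.* Apply (16) to $(\beta,\beta,u)$, and split the cube according to its largest coordinate. If that coordinate is the argument of $u$, Cauchy–Schwarz bounds the contribution by $4|\Gamma u|_2$. Each of the other two regions contributes at most $2|\Gamma\beta|_2(\int u^2\omega/\tau)^{1/2}$. So (19) gives

$$
|\theta'''(\lambda')[\beta,\beta,u]|\lesssim|\Gamma u|_2+\Big(\int\tau\omega u^2\Big)^{1/2}\lesssim\|u\|_* . \tag{20}
$$

For $u=\beta$, the middle expression is $\lesssim\tau$.

Let $g$ be the kernel of $\theta''(\widetilde\lambda)$. Taylor's formula for $\theta$ and for $\theta'$, together with (20), yields

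$$
\theta(\lambda)=\theta(\widetilde\lambda)+\int\gamma_{\widetilde\lambda}\beta+\tfrac12g(\beta,\beta)+O(\tau),\qquad \|\gamma_\lambda-\gamma_{\widetilde\lambda}-g\beta\|\lesssim1. \tag{21}
$$

Both hazards satisfy A3, so (12) gives $\|\gamma_\lambda\|+\|\gamma_{\widetilde\lambda}\|\lesssim1$. Hence $\|g\beta\|\lesssim1$.

*Step 5: the correction.* From each remaining subsample form $\widehat\beta=(1-\bar a)(\widehat\Lambda-\widetilde\Lambda)$. Then $\widehat\beta=\beta+b+\zeta$, where

$$
b=-\bar a\beta,\qquad \zeta=(1-\bar a)(\widehat\Lambda-\Lambda).
$$

By (17) and (19), $\|b\|_*\lesssim\eta$. By (9) and the inequality $\bar W\le H+\varepsilon+\tau\omega$,

$$
E\,\zeta(\phi)^2\lesssim\int\phi^2\min\{v,\ 1/(n\bar W)\}. \tag{22}
$$

With (7), this gives $E\|g\zeta\|^2\lesssim(\int1/W)(\int v)\lesssim n\eta^2$.

We still need the second decomposition in Lemma A.1. Let $u_\phi$ be the Riesz representer of $u\mapsto\int\phi u$ in the norm $\|\cdot\|_*$. Then $\|u_\phi\|_*=\|\phi\|$ and

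$$
\phi=\bar Wu_\phi+\Gamma^*\Gamma u_\phi\quad\text{almost everywhere}.
$$

Here $\Gamma^*\Gamma u_\phi(t)$ is the inner product of $\Gamma u_\phi$ with the image under $\Gamma$ of a unit mass at $t$. It is a bounded Borel function of $t$.

The linear functional $b_0(\phi)=(\Gamma u_\phi,\Gamma\zeta)_2$ satisfies $|b_0(\phi)|\le\|\phi\|\,|\Gamma\zeta|_2$. So it is a measure with an $L^2$ density. Since $\bar a=1$ on $[0,\rho]$, (18) applies to $\zeta$ and gives $E\|b_0\|_*^2\lesssim\tau^2$. Put $b'=b+b_0$ and $\zeta'=\zeta-b_0$. Then $\zeta'(\phi)=\zeta(\phi-\Gamma^*\Gamma u_\phi)$, and (22) gives

$$
E\,\zeta'(\phi)^2\lesssim n^{-1}\int\bar Wu_\phi^2\le\|\phi\|^2/n .
$$

Lemma A.1 now applies with $P=\beta$ and $c=1$. By the lemma and (21), the estimator

$$
\theta(\widetilde\lambda)+\widehat\beta_1(\gamma_{\widetilde\lambda})+\tfrac12\operatorname{Re}Q_g(\widehat\beta_1,\widehat\beta_2)
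$$

has conditional mean squared error $\lesssim\eta^2$. Markov's inequality at level $1/8$ completes the proof. $\square$

### Proof of Corollary 2.1

*Part 1.* Suppose $H(t)\gtrsim t^3$. Then $A(\varepsilon)\lesssim\varepsilon^{1/3}$ and $D(\varepsilon)\le\varepsilon A(\varepsilon)\lesssim\varepsilon^{4/3}$. Taking $\varepsilon=n^{-3/4}$ gives $\Delta_n\lesssim n^{-1/2}$. Also $\rho_n\lesssim n^{-1/4}$ and $r(s)\lesssim(\rho_n-s)_++n^{-1/2}/s$, so $\tau_n\lesssim n^{-1/2}$.

Conversely, $R_{n,m}=O(n^{-1/2})$ implies $\Delta_n\le c_1n^{-1/2}$ for large $n$. Given a small $\varepsilon$, let $n$ be the least integer with $c_1n^{-1/2}<\sqrt{D(\varepsilon)}$. Then $n\asymp1/D(\varepsilon)$ and $\varepsilon_n<\varepsilon$. Therefore

$$
A(\varepsilon)/\varepsilon\le A(\varepsilon_n)/\varepsilon_n\le n\Delta_n\lesssim D(\varepsilon)^{-1/2}.
$$

Since $A'(\varepsilon)=D(\varepsilon)/\varepsilon^2$, the derivative of $A^3$ is bounded near zero. Thus $A(\varepsilon)^3\lesssim\varepsilon$. If $H(0)=0$, take $\varepsilon=H(t)$ and use $A(H(t))\ge t/2$ to obtain $H(t)\gtrsim t^3$. If $H(0)>0$, this bound is immediate.

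*Part 2.* If $\Delta_n>n^{-1/2}$, then (1) gives

$$
\Delta_n^3=\frac{D(\varepsilon_n)A(\varepsilon_n)}{n\varepsilon_n}\le \frac{A(\varepsilon_n)^2}{n}=o(1/n).
$$

*Part 3.* Choose $x_n$ strictly decreasing to zero, with $x_1=1$ and $x_n\ge s_n^{1/6}$ for large $n$. Let $H$ be piecewise linear with $H(x_n)=1/n$. Then $\rho_n\ge x_n$, so $R_{n,m}\gtrsim\sqrt{s_n}$. $\square$

### Proof of Theorem 3.1

*The prior.* We use the "forrelated" sign vectors of Aaronson (2010). Let $G$ be standard normal in $\mathbb R^k$, and put

$$
\xi=(\operatorname{sign}G,\ \operatorname{sign}\Xi_0^\top G)\in\{\pm1\}^{2k}.
$$

For standard normal variables with correlation $x$, the product of their signs has mean $(2/\pi)\arcsin x$. Hence $E\,\xi^\top\Xi\xi\ge(4/\pi)k^{3/2}$. Since $\xi^\top\Xi\xi\le2k^{3/2}$ always, the event $\xi^\top\Xi\xi\ge k^{3/2}/2$ has probability at least $1/2$. Let $\Pi$ be the law of $\xi$ conditioned on this event.

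Before conditioning, each half of $\xi$ is uniform on $\{\pm1\}^k$. For an independent copy $\xi'$, Cauchy–Schwarz gives $Ee^{x\xi^\top\xi'}\le\cosh(2x)^k\le e^{2kx^2}$. Both laws are symmetric under $\xi\mapsto-\xi$, and $\cosh-1$ is nonnegative. Therefore

$$
E_{\Pi\otimes\Pi}\,e^{x\xi^\top\xi'}\le1+4(e^{2kx^2}-1). \tag{23}
$$

*The alternatives.* For $0<c\le1/20$ and $\xi$ in the support of $\Pi$, put

$$
z_\xi=\frac{c^2AB}{4k^2}\,\xi^\top\Xi\xi,\qquad u_\xi=ca\sum_j\xi_j\psi_j+\frac{z_\xi}A\,a\ell,\qquad f_\xi=f_0+u_\xi .
$$

Then

$$
\frac{c^2AB}{8\sqrt k}\le z_\xi\le \frac{c^2AB}{2\sqrt k},\qquad |u_\xi|\le c+c^2\le\frac1{10}.
$$

For each weight in (4), the functions $1,\ell,\psi_1,\ldots,\psi_{2k}$ are orthogonal on $\mathcal I$, and $\psi_j^2$ carries the fraction $1/(2k)$ of the weight. In particular $\int u_\xi=\int u_\xi K_0=0$. We also have $F_\xi(\chi)=0$, $F_\xi(\ell)=z_\xi$, and

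$$
\int\{b(s)+b(t)-B/A\}\,a(t)\,dt=Ab(s).
$$

Integrating (5) once and then twice gives

$$
4h_1=\frac{cAb}{2k}\sum_i(\Xi\xi)_i\psi_i+z_\xi\chi,\qquad 4\theta=z_\xi . \tag{24}
$$

Since $\chi=1$ on $[0,1)$ and $\Xi\xi$ has squared length $2k^2$,

$$
\sigma^2(F_\xi)=\frac{c^2A^2J}{64k}\le c^2.
$$

So A3 holds. Under $F_0$ we have $h_1\equiv\theta=0$.

*The distance.* The inclusion probability $p=F(K_0)$ is the same for all these laws. Reveal $(L,C,X)$ for each included unit, which can only increase the distance. The likelihood ratio of one observation is then $1+u_\xi(X)/f_0(X)$, read as $1$ when $X=1$.

Put $D_0=p^{-1}\int a^2K_0/f_0$. By A1 and $nD\le\sqrt k$, we have $nD_0\le c_1\sqrt k$, where $c_1$ depends only on $\kappa$. Under $F_0$, the second moment of the mixture likelihood ratio of the sample is

$$
E_{\Pi\otimes\Pi}\Big[1+D_0\Big\{\frac{c^2\xi^\top\xi'}{2k}+\frac{z_\xi z_{\xi'}}{A^2}\Big\}\Big]^n\le e^{c_1c^4}\big\{1+4(e^{c_1^2c^4/2}-1)\big\}.
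$$

Here we used (23) and $1+x\le e^x$. The bracket on the left is nonnegative, being the mean of a product of likelihood ratios.

The right side tends to $1$ as $c\to0$. So the total variation distance is at most $1/3$ for all $c\le c_0(\kappa)$. The testing bound and (24) finish the proof. $\square$

### Proof of Theorem 3.2 and Remark 3.1

Apply the construction on each $\mathcal I_l$, with $a$ and $b$ both equal to its indicator. Writing $x_l=2^{-l}$, we have

$$
A=B=x_l,\qquad D\asymp x_l^{1+\alpha},\qquad J\asymp x_l^{1-\alpha}.
$$

Let $k_l$ be the least power of two that is at least $\max(1,A^2J)$, and put $n_l=\lfloor\sqrt{k_l}/D\rfloor$. For large $l$,

$$
k_l\asymp x_l^{3-\alpha},\qquad n_l\asymp x_l^{(1-3\alpha)/2},\qquad AB/\sqrt{k_l}\asymp n_l^{-(\alpha+1)/(3\alpha-1)} .
$$

Let $h$ be the sum of the kernels (5). The intervals are disjoint, so $|h|\le1$. If we perturb $f_0$ on several intervals, each contributes its own term (24), and unperturbed intervals contribute zero. Thus $\theta$ and $\sigma^2$ are additive over intervals. Perturbing only the first interval with $n_l\ge n$ proves the bound on $R_n(h)$.

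For the second claim, choose $l_1<l_2<\cdots$ with $4^js_{n_{l_j}}\to0$. Independently for each $j$, leave $\mathcal I_{l_j}$ unperturbed with probability $1/2$. Otherwise perturb it using $\Pi$ and $c=2^{-j}c_0$. Every resulting $F$ satisfies A2 and A3.

Conditionally on the other intervals, the distance calculation for $\mathcal I_{l_j}$ at sample size $n_{l_j}$ is unchanged. The separation in $\theta$ is $\gtrsim4^{-j}n_{l_j}^{-(\alpha+1)/(3\alpha-1)}$. So the error probability in the theorem has prior mean at least $1/3$ at $n=n_{l_j}$, for all large $j$. By the reverse Fatou lemma, its limit superior is at least $1/3$ for some $F$.

For Remark 3.1, delete the terms containing $\ell$ from (5) and from $u_\xi$. Then (24) holds without the term $z_\xi\chi$, and the calculation of $\sigma^2$ becomes that of $\int h_1^2/H$. The distance bound only improves. If truncated units are counted, each has likelihood ratio $1$ because $p$ is unchanged. The same calculation then applies, without the factor $p^{-1}$ in $D_0$. $\square$

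### Proof of Theorem 3.3

Take $c\le1/10$. The $q_l$ have disjoint supports, so $|h|\le1$. With $z_l=F(q_l)$,

$$
\theta=\frac15\sum_l(3cp_lz_l^2-2z_l^3),\qquad h_1=\text{constant}+\frac25\sum_lz_l(cp_l-z_l)\,q_l .
$$

Let $f=f_0(1+c\sum_lw_lq_l)$, where the $w_l$ are independent and uniform on $\{0,1\}$. Then $z_l=cp_lw_l$, so

$$
h_1\equiv\theta=\frac{c^3}5\sum_lw_lp_l^3 .
$$

Choose $l$ with $2^{1-l}\le\rho_n<2^{2-l}$. Then $p_l\ge\rho_n/(4e)$, and changing $w_l$ moves $\theta$ by $c^3p_l^3/5$. It moves the law of one observation, in total variation, by at most a $\kappa$-dependent multiple of

$$
c\int_0^{\rho_n}K_0\le \frac{c\rho_nH(\rho_n)}{\kappa}=\frac c{\kappa n}.
$$

For small $c$, the two sample laws are therefore within $1/3$. Apply the testing bound conditionally on the other coordinates. For every $n$, the probability of an error above $c'\rho_n^3$ has prior mean at least $1/3$. This proves the first claim, and the reverse Fatou lemma proves the second. $\square$

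The two distribution functions just compared differ by $cp_l/2$ in the supremum norm. So $F$ itself cannot be estimated faster than $\rho_n$ over the hazards in A2, as noted in the Introduction.

### Proof of Corollary 3.1

For $\alpha\le3$, use Corollary 2.1 and $\Delta_n\ge n^{-1/2}$.

Let $\alpha>3$. Then $A(\varepsilon)\asymp\varepsilon^{1/\alpha}$ and $D(\varepsilon)\asymp\varepsilon^{1+1/\alpha}$. Hence

$$
\Delta_n\asymp n^{-(\alpha+1)/(3\alpha-1)},\qquad \rho_n=n^{-1/(\alpha+1)},\qquad \tau_n\lesssim\rho_n^3+n^{-1/2}\int_{\rho_n}^1s^{(3-\alpha)/2}\,ds .
$$

The last term is $O(\rho_n^3)$ for $\alpha>5$. For $3<\alpha\le5$ it is $O(n^{-1/2}\log n)=o(\Delta_n)$. Thus $R_{n,2}\asymp\Delta_n$, and $R_{n,m}\asymp\Delta_n+\rho_n^3$ for $m\ge3$. The two exponents coincide when $(\alpha+1)^2=3(3\alpha-1)$, whose only root above $3$ is $\alpha_0$. $\square$

## References

Aaronson, S. (2010). BQP and the polynomial hierarchy. *Proceedings of the 42nd ACM Symposium on Theory of Computing*, 141–150.

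Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli*, 6, 1109–1120.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 381–393.

Bose, A. and Sen, A. (2002). Asymptotic distribution of the Kaplan–Meier U-statistics. *Journal of Multivariate Analysis*, 83, 84–123.

Datta, S., Bandyopadhyay, D. and Satten, G. A. (2010). Inverse probability of censoring weighted U-statistics for right-censored data with an application to testing hypotheses. *Scandinavian Journal of Statistics*, 37, 680–700.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Fernández, T. and Rivera, N. (2020). Kaplan–Meier V- and U-statistics. *Electronic Journal of Statistics*, 14, 1872–1916.

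Hong, Y., Meeker, W. Q. and McCalley, J. D. (2009). Prediction of remaining life of power transformers based on left truncated and right censored lifetime data. *The Annals of Applied Statistics*, 3, 857–879.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2021–2042.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *The Annals of Statistics*, 18, 925–938.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli*, 14, 604–622.

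Sudheesh, K. K., Anjana, S. and Xie, M. (2021). U-statistics for left truncated and right censored data. arXiv:2111.07152.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *The Annals of Statistics*, 13, 163–177.

Xiong, X. (2026). Influence-function empirical likelihood for the population mean under random left truncation. arXiv:2612.25835.
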